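# Differential privacy amplifies data poisoning: limits of private anomaly detection and backdoor defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors and classifiers are often trained on data that an attacker partly controls. Differential privacy limits the effect of each record on the trained model, and Du, Jia and Song proposed it as a way to keep outliers and backdoor examples from being learned. One might hope that, given enough data, a private learner can be as hard to poison as any other. We prove that polynomially many records are not enough.

Suppose that the normal data form one tight cluster in $\mathbb R^d$. If a detector is centered at a random training record, replacing an $\eta$ fraction of the records changes the probability of any event by at most $\eta$. In contrast, for every differentially private learner with nontrivial accuracy and at most $d^\kappa$ records, there is an attack that replaces a $d^{-\Omega(1/\kappa)}$ fraction, stays inside the cluster, and moves the probability of some event from nearly 0 to nearly 1. This holds even for $\epsilon=\sqrt d$. Privacy alone needs only $\widetilde O(\sqrt d)$ records, while privacy together with resistance to a constant fraction of poisons needs $d^{\Omega(\log d/\log\log d)}$.

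We apply the bound to autoencoders, novelty detectors and private gradients. We also give a privately learnable classification problem on which every private learner, with any amount of data, admits a clean-label backdoor that a non-private learner ignores.

## 1 Introduction

Outlier detection, novelty detection and backdoor defense all need a model that does not adapt to a small contaminated part of its training set. Du, Jia and Song [1] observed that differential privacy supplies this kind of stability. They proved that it preserves the loss gap between outliers and normal data for any bounded loss, and they found that private training improves detection in experiments. Ma, Zhu and Hsu [2] gave a similar guarantee against any bounded attack objective. Later work showed that private and robust estimators can often be converted into each other [11–14].

These results leave open whether privacy is a good way to obtain stability. The guarantee from group privacy is often weak, but that could be a defect of the analysis. A better private algorithm might match the best non-private defense, such as training on a random subsample [3]. This seems especially plausible when data are plentiful and the privacy requirement is loose. We show that it fails for one of the simplest anomaly detection problems.

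**Our contribution.** First, we prove a lower bound for every private learner that locates a single cluster. With polynomially many records, such a learner is polynomially easier to poison than the rule that picks one record at random (Theorem 1). Privacy and robustness are therefore each cheap, but together they have superpolynomial sample complexity (Corollary 1).

Second, we transfer the bound to linear autoencoders, to novelty detectors of arbitrary form, and to the gradient estimate in private training (Corollary 2).

Finally, we show that privacy can force a backdoor in the usual sense of a changed prediction, at every sample size (Theorem 2). The proofs are in the appendix.

## 2 Preliminary

A dataset is a sequence of $n$ records. We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
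$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for every event $E$ and all datasets $S,S'$ that differ in one record.

**Definition 2 (Attack advantage).** The advantage $\mathrm{Adv}_{\mathcal A}(c)$ is the supremum of $\mathrm{TV}(\mathcal A(S),\mathcal A(S'))$ over datasets that differ in at most $c$ records.

Equivalently, it is the largest change that $c$ poisons can cause in $\mathbb E\,l(h,\tilde z)$, where $h$ is the trained model, $\tilde z$ is any test point and $l$ is any loss with values in $[0,1]$. A guarantee that holds for every bounded loss is thus a bound on the advantage. There are two standard such bounds:
$$\mathrm{Adv}(c)\le e^{c\epsilon}-1+ce^{c\epsilon}\delta\qquad\text{and}\qquad \mathrm{Adv}(c)\le bc/n .$$
The first is group privacy, as used in [1]. The second holds for any learner run on $b$ records chosen at random, since a replaced record is chosen with probability at most $bc/n$.

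**Deep learning with differential privacy.** Private SGD [5] averages clipped gradients and perturbs the average. For $\epsilon<1$, adding $\mathcal N(0,s^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-differentially private when $s\ge\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ [4].

## 3 The connection between differential privacy and poisoning

**Notations.** Records lie in $\mathbb R^d$. An algorithm defined only on the ball of radius 2 is extended by projecting each record onto that ball. Fix a radius $a\in(0,1/10]$ and a failure probability $\beta\in(0,1/8)$. A dataset is *$a$-clustered* around a unit vector $v$ if all its records are within distance $a$ of $v$.

**Definition 3.** An algorithm with outputs in the unit ball is *$(a,\beta)$-accurate* if, whenever $S$ is $a$-clustered around $v$,
$$\Pr\big[\,|\langle\mathcal A(S),v\rangle|\ge d^{-1/25}\big]\ge1-\beta .$$

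The requirement is deliberately weak, since the correlation may tend to zero. Three simple algorithms meet it comfortably.

**Proposition 1.** For large $d$, correlation at least $0.8$ with probability $1-\beta$ is attained by each of the following.

| Algorithm | Records needed | Privacy | $\mathrm{Adv}(c)$ at most |
|---|---|---|---|
| Random record | any $n$ | $(0,1/n)$ | $c/n$ |
| Noisy mean | $80\sqrt{2d\log(1.25/\delta)}/\epsilon$ | $(\epsilon,\delta)$, $\epsilon<1$ | $40\sqrt d\,c/n$ |
| Rounded random record | $21^d/(\beta\epsilon)$ | $(\epsilon,0)$ | $c/n$ |

The first algorithm publishes a record, the second is sensitive to poisons, and the third needs exponentially many records. Our main theorem shows that no algorithm is private, insensitive to poisons and polynomial in its sample size all at once.

**Theorem 1.** There is a constant $C=C(a,\beta)$ with the following property. Let $\kappa\ge1$ be an integer, let $n\le d^\kappa$, and suppose that
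$$\eta:=C\kappa^{3/2}d^{-1/(60\kappa)}<1 .$$
Let $\mathcal A$ be $(a,\beta)$-accurate and $(\epsilon,\delta)$-differentially private with $\epsilon\le\sqrt d$. Then there are datasets $S,S'$ that are $a$-clustered around the same vector, differ in at most $\eta n$ records, and satisfy
$$\mathrm{TV}(\mathcal A(S),\mathcal A(S'))\ge1-8\beta-2n\delta .$$

**Corollary 1.** Fix $a$ and $\eta_0>0$, and let $d$ be large. Suppose that an $(a,1/100)$-accurate algorithm is $(\sqrt d,1/(100n))$-differentially private and has $\mathrm{Adv}(\eta_0n)<0.9$. Then
$$n>d^{\lfloor\log d/(120\log\log d)\rfloor}.$$

The theorem concerns the true sensitivity of the algorithm, so tighter privacy accounting cannot avoid it. Filtering out distant points does not help, because the poisons stay inside an arbitrarily tight cluster. In the random construction behind the theorem, the clean and poisoned datasets even have the same distribution.

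The condition on $\delta$ has the right order, since the random record is $(0,1/n)$-differentially private. Insertion attacks, as in [1], are also covered for algorithms that accept smaller datasets. Both $S$ and $S'$ arise by inserting records into their common part, and one of these insertions achieves half the advantage.

The obstruction is that robustness forces memorization. We generate records by applying a random linear map to a tensor product of many slightly noisy vectors. Changing a small fraction of the records lets the attacker shift any one factor. To hide that shift, the model must also correlate with a direction transverse to the factor. Repeating this argument forces correlation with a tensor that is transverse in many factors at once. The sample reveals such tensors only through individual records, so the model must expose one of them.

The theorem has two limitations. Its exponents are not optimized and give no useful number at practical dimensions. Also, the event that the attacker changes depends on the data distribution, and we do not claim that it is efficiently computable. The theorem therefore limits protection against all bounded losses, while a particular loss may be more stable. Section 4.3 gives a separate result for the ordinary classification loss.

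## 4 Applications

### 4.1 Outlier detection and novelty detection with autoencoders

Post-processing preserves privacy and cannot increase total variation distance. Theorem 1 thus applies whenever a direction can be extracted from the trained model.

**Corollary 2.** Let $\beta<1/16$. Theorem 1 holds, with $2\beta$ in place of $\beta$, if accuracy is replaced by any one of the following requirements. On every dataset $a$-clustered around $v$, with probability at least $1-\beta$, the algorithm outputs:

1. a linear autoencoder, meaning an orthogonal projection $P$ of rank at most $d^{1/15}$, whose average training loss $|z-Pz|^2$ is at most $1/2$;
2. a novelty detector whose acceptance region is nonempty, closed, and contained in the ball of radius $1/2$ around $v$;
3. a vector within distance $1/2$ of the training mean.

A random record $z$ solves all three tasks with advantage at most $c/n$. Projection onto its span has loss at most $0.04$ on every record. The ball of radius $1/5$ around $z$ accepts the whole cluster and rejects everything farther than $0.3$ from $v$. And $z$ itself is within $1/5$ of the mean. Item 2 places no restriction on the architecture of the detector.

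### 4.2 Private gradient estimation

In item 3, take the records to be per-example gradients. An ordinary minibatch of size $b$ has advantage at most $b\eta$ against an $\eta$ fraction of poisons, in every dimension. Now consider any private estimate of the same mean gradient, with error at most $1/2$, computed from polynomially many examples. It can be attacked with a polynomially small fraction of poisons. This includes estimates that use adaptive clipping, anisotropic noise or learned subspaces, provided that these steps are themselves private.

### 4.3 Backdoor attacks

**Set-up.** An input $(i,s)$ has a category $i\in\{1,\dots,K\}$, with $K$ even, and a numerical feature $s\in\mathbb N$. A distribution is *doubly separable* if its binary label is both a function of $i$ and a threshold function $\mathbf 1[s\ge s_0]$. Fix $\alpha=10^{-5}$. A learner may output any classifier, and it is *valid* if its expected test error is at most $\alpha$ on every doubly separable distribution. A *swap attack* exchanges the names of two categories in the training set. It changes no label and no numerical feature.

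**Theorem 2.** There are absolute constants $C_0,c_0>0$ such that the following hold for every even $K$.

1. For $n\ge1/\alpha$, some valid learner has $\mathrm{Adv}(c)\le c/(\alpha n)$.
2. For $n\ge10C_0K$, some valid learner is $(C_0K/n,0)$-differentially private.
3. Let $n\ge2$, and let $\mathcal A$ be valid and $(0.1,\,c_0/(n^2\log n))$-differentially private. There are a doubly separable distribution, an input in its support with label 0, and a swap attack that raises the probability of predicting 1 on that input by more than $0.9$. The attack alters each record with probability $2/K$.

**Results.** Without privacy, a fixed fraction of poisons is tolerated however large $K$ is. With privacy, the tolerable fraction is of order $1/K$ however large $n$ is. Group privacy certifies this order for the learner in item 2, and item 3 shows that no private learner does better. Privacy prevents the learner from using the robust numerical feature, so it must rely on the fragile categorical one.

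## 5 Related work

The closest work is [1,2], which derives poisoning guarantees from privacy. Subsequent papers examined the roles of clipping and noise, strengthened the attacks, and tightened the certificates [7–10]. Our lower bounds apply to every private algorithm. They do not contradict the experiments of [1], which compare private and ordinary training under fixed attacks.

Connections between private and robust estimation go back to Dwork and Lei [11], and reductions are known in both directions [12–14]. Those results measure robustness by estimation error. In that sense the noisy mean is already robust for our task. We study the stronger guarantee that motivates privacy as a backdoor defense, namely that no behavior of the model changes much in probability. This is total variation stability, which also underlies the unlearning algorithms of Ullah et al. [17].

Privacy is known to increase vulnerability to manipulation when there is no trusted curator [15,16]. Our learner sees all the data. We know of no earlier superpolynomial separation in this setting between the cost of privacy, the cost of total variation stability, and the cost of both.

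Private sampling [18] is a natural way to imitate the random record, and Afzali et al. [19] construct private samplers for every learnable class of distributions. Theorem 1 shows that such imitation fails for general clusters, even when only a weak correlation with the center is required.

We use two established ideas. One is to compare a model's correlation with a training record and with a fresh record, as in fingerprinting lower bounds [20,21]. Those bounds force memorization when $n$ is below about $\sqrt d$. Here robustness forces it at every polynomial sample size. The other is the effect of a small random displacement in high dimension, which underlies lower bounds for Euclidean random partitions [22]. The tensor construction that links the two is new to our knowledge. Theorem 2 is a reduction to the lower bound of Alon et al. [6] for private threshold learning.

## 6 Conclusion

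Differential privacy gives a learner some resistance to poisoning, and it also limits how much resistance the learner can have. For a single Euclidean cluster, this limit persists at every polynomial sample size. For a classification problem with redundant features, it persists at all sample sizes. It remains open where the sample complexity of private and robust cluster location lies between $d^{\Omega(\log d/\log\log d)}$ and $e^{O(d)}$.

## References

[1] M. Du, R. Jia, D. Song. Robust anomaly detection and backdoor attack detection via differential privacy. arXiv:1911.07116.

[2] Y. Ma, X. Zhu, J. Hsu. Data poisoning against differentially-private learners: attacks and defenses. IJCAI 2019.

[3] J. Jia, X. Cao, N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI 2021.

[4] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

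[5] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[6] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[7] S. Hong et al. On the effectiveness of mitigating data poisoning attacks with gradient shaping. arXiv:2002.11497.

[8] M. Jagielski, J. Ullman, A. Oprea. Auditing differentially private machine learning: how private is private SGD? NeurIPS 2020.

[9] F. Razmi, J. Lou, L. Xiong. Does differential privacy prevent backdoor attacks in practice? arXiv:2311.06227.

[10] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780.

[11] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[12] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.

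[13] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.

[14] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.

[15] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.

[16] Y. Allouah et al. On the privacy-robustness-utility trilemma in distributed learning. ICML 2023.

[17] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.

[18] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.

[19] M. Afzali et al. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

[20] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

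[22] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

## Appendix A: Proof of Theorem 1

Set
$$r=\lceil\sqrt d\rceil,\quad k=12\kappa,\quad m=\lceil k/\beta\rceil,\quad\theta=d^{-1/(60\kappa)},\quad\sigma=\frac a{48m},\quad\gamma=d^{-1/5}.$$
If $C$ is large, the hypothesis $\eta<1$ forces $d$ to be large, $\kappa\le\log d$, and $\theta\le1/3$. Hence $m=O(\log d)$, $n\le e^{\log^2d}$, and
$$\theta^k=d^{-1/5},\qquad n\gamma^{k/2}\le\tfrac12,\qquad n\gamma^k\le\tfrac1d .\tag{1}$$
Below, $o(1)$ refers to $d\to\infty$ with $a,\beta$ fixed, uniformly in $\kappa$, $n$ and $\mathcal A$. We use three standard facts.

- **(F1)** If $u$ is uniform on the unit sphere of a $q$-dimensional subspace and $|w|\le1$, then $\Pr[\langle w,u\rangle>s]\le e^{-qs^2/2}$ for $s\ge0$.
- **(F2)** If $\xi\sim\mathcal N(0,s^2I_q/q)$, then $\Pr[|\xi|>2s]\le e^{-q/2}$, and $|\xi|/s\to1$ in probability as $q\to\infty$.
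- **(F3)** $\mathrm{TV}(\mathcal N(x,s^2I),\mathcal N(x',s^2I))\le|x-x'|/(2s)$.

### A.1 The data

Draw the following independently:

- a linear map $W:(\mathbb R^r)^{\otimes m}\to\mathbb R^d$ with independent $\mathcal N(0,1/d)$ entries;
- uniform unit vectors $t_1,\dots,t_m\in\mathbb R^r$;
- vectors $\xi_{ij}\sim\mathcal N(0,\sigma^2I_r/r)$ for $0\le i\le n$ and $1\le j\le m$.

Write $t=(t_1,\dots,t_m)$, and put
$$\bar t=\bigotimes_jt_j,\qquad v=\frac{W\bar t}{|W\bar t|},\qquad g_i=\bigotimes_j(t_j+\xi_{ij}),\qquad z_i=Wg_i .$$
Let $S=(z_1,\dots,z_n)$ and $h=\mathcal A(S)$. The record $z_0$ is held out.

**Lemma 1.** With probability $1-o(1)$, we have $|W\bar t|\ge1/2$ and $S$ is $(a/3)$-clustered around $v$.

*Proof.* By (F2), except with probability $nme^{-r/2}+ne^{-d/2}+o(1)=o(1)$, the following hold for all $i\ge1$ and all $j$:
$$|\xi_{ij}|\le2\sigma,\qquad|W(g_i-\bar t)|\le2|g_i-\bar t|,\qquad\big||W\bar t|-1\big|\le a/6 .$$
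Expanding the product gives $|g_i-\bar t|\le(1+2\sigma)^m-1\le4m\sigma$. Thus $|z_i-v|\le8m\sigma+a/6=a/3$. ∎

### A.2 Transverse correlation exposes a record

For $J\subseteq[m]$, let $\mathcal T_J$ be the set of tensors $w_1\otimes\dots\otimes w_m$ in which $w_j$ is a unit vector orthogonal to $t_j$ for $j\in J$, and $w_j=t_j$ for $j\notin J$. Let $V_J$ be the span of $\mathcal T_J$, and define
$$N_J=\max_{w\in\mathcal T_J}|\langle h,Ww\rangle| .$$

Let $u_{ij}$ be the normalized projection of $\xi_{ij}$ onto $t_j^\perp$. Given $t$, these vectors are independent and uniform on their spheres. Let $G_{iJ}\in\mathcal T_J$ be the tensor with factors $u_{ij}$ for $j\in J$. The orthogonal projection of $g_i$ onto $V_J$ is a multiple of $G_{iJ}$.

Call record $i$ *traced* if $|\langle h,WG_{iJ}\rangle|>3d^{-1/4}$ for some $J$ of size $k$. Let $p$ be the probability that at least one of the records $1,\dots,n$ is traced.

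**Lemma 2.** (a) For every algorithm with outputs in the unit ball,
$$\Pr\Big[\max_{|J|=k}N_J>7d^{-1/4}\log d\Big]\le p+o(1).$$
(b) If the algorithm is $(\epsilon,\delta)$-differentially private with $\epsilon\le\sqrt d$, then $p\le n\delta+o(1)$.

*Proof.* All sets $J$ in this proof have size $k$. Let $\mathcal G$ be the event that
$$|\langle u_{ij},u_{i'j}\rangle|\le\gamma\quad\text{and}\quad|WG_{iJ}|\le2$$
for all $j$, all $J$, and all distinct $i,i'\in\{0,\dots,n\}$. By (F1) and (F2),
$$\Pr[\mathcal G^c]\le(n+1)^2me^{-(r-1)\gamma^2/2}+(n+1)2^me^{-d/2}=o(1).$$

Let $Q_J$ be the orthogonal projection onto $V_J\cap\{G_{1J},\dots,G_{nJ}\}^\perp$. Then $Q_Jg_i=0$ for $1\le i\le n$. Given $(t,\xi)$, the dataset is therefore a function of $W(I-Q_J)$, which is independent of $WQ_J$. Consequently, given $(t,\xi,h)$, for any unit vector $w$ determined by $(t,\xi)$,
$$\langle h,WQ_Jw\rangle\ \text{ is a centered Gaussian of variance at most }1/d .\tag{2}$$

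On $\mathcal G$, the Gram matrix $\Gamma$ of $G_{1J},\dots,G_{nJ}$ satisfies $\|\Gamma-I\|_{1\to1}\le n\gamma^k\le1/2$, so $\|\Gamma^{-1}\|_{1\to1}\le2$. For $w\in V_J$, the vector $w-Q_Jw$ is a linear combination of these tensors, with coefficient vector $\Gamma^{-1}(\langle G_{iJ},w\rangle)_{i=1}^n$. Hence, on $\mathcal G$,
$$|\langle h,Ww\rangle|\le2\Big(\max_{1\le i\le n}|\langle h,WG_{iJ}\rangle|\Big)\sum_{i=1}^n|\langle G_{iJ},w\rangle|+|\langle h,WQ_Jw\rangle| .\tag{3}$$

(a) Let $w\in\mathcal T_J$. Split $J$ into two halves, and factor accordingly:
$$\langle G_{iJ},w\rangle=\langle G_i',w'\rangle\langle G_i'',w''\rangle .$$
On $\mathcal G$, the Gram matrices of $(G_i')$ and $(G_i'')$ have operator norm at most $1+n\gamma^{k/2}\le3/2$. Cauchy–Schwarz gives
$$\sum_{i=1}^n|\langle G_{iJ},w\rangle|\le\Big(\sum_i\langle G_i',w'\rangle^2\Big)^{1/2}\Big(\sum_i\langle G_i'',w''\rangle^2\Big)^{1/2}\le\frac32 .$$
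If no training record is traced, the first term of (3) is therefore at most $9d^{-1/4}$.

The second term is the absolute value of a multilinear function of the $k$ free factors of $w$. Choose a $1/(2k)$-net of size at most $(5k)^r$ for each factor. Changing one factor at a time shows that the maximum over $\mathcal T_J$ is at most twice the maximum over the product of the nets. By (2), except with probability
$$2^m\cdot(5k)^{rk}\cdot2(5k)^{-2rk}=o(1),$$
the latter maximum is at most $2\sqrt{rk\log(5k)/d}$ for every $J$. Outside events of total probability $p+o(1)$, we obtain
$$N_J\le9d^{-1/4}+4\sqrt{rk\log(5k)/d}\le7d^{-1/4}\log d$$
for large $d$.

(b) Apply (3) to $w=G_{0J}$. On $\mathcal G$, its first term is at most $4n\gamma^k\le4/d\le d^{-1/4}$. By (2),
$$\Pr[\mathcal G\text{ and record 0 is traced}]\le2^{m+1}e^{-2\sqrt d}.\tag{4}$$

Fix $i\ge1$ and fix $(W,t,\xi)$. The outputs $h$ for which record $i$ is traced now form a fixed event. Apply differential privacy to this event, comparing $S$ with the dataset in which $z_0$ replaces $z_i$. Then integrate over $\mathcal G$. Exchanging the indices $0$ and $i$ preserves both $\mathcal G$ and the law of $(W,t,\xi)$, so (4) yields
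$$\Pr[\mathcal G\text{ and record }i\text{ is traced}]\le e^\epsilon2^{m+1}e^{-2\sqrt d}+\delta .$$
Summing over $i$ gives $p\le n\delta+n2^{m+1}e^{-\sqrt d}+o(1)=n\delta+o(1)$. ∎

### A.3 Small transverse correlation reveals most factors

Fix $j\in[m]$. For each $J\subseteq[m]\setminus\{j\}$ with $|J|<k$, define a seminorm on $\mathbb R^r$ by
$$\|y\|_J=\max|\langle h,W(w_1\otimes\dots\otimes w_m)\rangle| .$$
Here $w_j=y$, the factor $w_\ell$ ranges over unit vectors in $t_\ell^\perp$ for $\ell\in J$, and $w_\ell=t_\ell$ for all other $\ell$. Thus
$$\|t_j\|_J=N_J,\qquad\max_{y\perp t_j,\ |y|=1}\|y\|_J=N_{J\cup\{j\}} .$$

Let $y_J$ be the lexicographically largest maximizer of $\|\cdot\|_J$ on the unit sphere. This is a Borel choice. Let $\mathcal C_j(h)$ be the set of all the vectors $\pm y_J$. It has at most $2^m$ elements. It is computed from $h$, $W$ and $(t_\ell)_{\ell\ne j}$, **without using $t_j$**.

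**Lemma 3.** Suppose that $N_J<\theta^kN_\emptyset$ for every $J$ of size $k$. Then $\mathrm{dist}(t_j,\mathcal C_j(h))\le2\theta$ for all but fewer than $k$ indices $j$.

*Proof.* Call $j$ *pinned* if $N_{J\cup\{j\}}<\theta N_J$ for some $J$ with $j\notin J$ and $|J|<k$. If there were $k$ unpinned indices, adding them one at a time would give a set $J$ of size $k$ with $N_J\ge\theta^kN_\emptyset$. So fewer than $k$ indices are unpinned.

Let $j$ be pinned by $J$, so that $N_J>0$. Choose the sign of $y=\pm y_J$ so that $y=x_1t_j+x_2w$, where $x_1,x_2\ge0$ and $w\perp t_j$ is a unit vector. Maximality gives
$$N_J\le\|y\|_J\le(x_1+\theta x_2)N_J,$$
and hence $1-x_1\le\theta x_2$. It follows that
$$|y-t_j|^2=2(1-x_1)\le2\theta x_2\le2\theta|y-t_j| .\qquad∎$$

### A.4 A small random shift is visible

Set
$$\lambda=\sqrt{\frac{2(m+\log(1/\beta))}{r-1}},\qquad\Delta=13\lambda\theta .$$
For large $d$ we have $\Delta\le\theta$. Define $\phi\in(0,\pi/2)$ by $2\sin(\phi/2)=\Delta$.

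**Lemma 4.** Let $\mathcal C$ be a set of at most $2^m$ unit vectors in $\mathbb R^r$, and let $x$ be a unit vector with $\mathrm{dist}(x,\mathcal C)\le2\theta$. Let $x'=x\cos\phi+u\sin\phi$, where $u$ is a uniform unit vector in $x^\perp$. With probability at least $1-\beta$,
$$\mathrm{dist}(x',\mathcal C)>\mathrm{dist}(x,\mathcal C).$$

*Proof.* By (F1), except with probability $2^me^{-m}\beta\le\beta$, every $y\in\mathcal C$ satisfies $\langle y-x,u\rangle\le\lambda|y-x|$. Assume this, fix $y\in\mathcal C$, and put $s=|y-x|$. Note that $|x-x'|=\Delta$.

If $s>3\theta$, then $|y-x'|>3\theta-\Delta\ge2\theta\ge\mathrm{dist}(x,\mathcal C)$.

If $s\le3\theta\le1$, use $\cos\phi=1-\Delta^2/2$ and $\sin\phi\le\Delta$ to get
$$|y-x'|^2=s^2+\Delta^2\Big(1-\frac{s^2}2\Big)-2\sin\phi\,\langle y-x,u\rangle\ge s^2+\frac{\Delta^2}2-6\lambda\theta\Delta>s^2 .$$
In both cases $|y-x'|>\mathrm{dist}(x,\mathcal C)$. ∎

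### A.5 The attack

Choose $j$ uniformly from $[m]$. Obtain $t'$ from $t$ by applying the random shift of Lemma 4 to $t_j$. Given $t$, these choices are independent of $W$, $\xi$ and $h$.

By (F3), the laws $\mathcal N(t_j,\sigma^2I/r)$ and $\mathcal N(t_j',\sigma^2I/r)$ have total variation distance at most
$$\tau:=\frac{\Delta\sqrt r}{2\sigma}\le\frac{624}a\,m\sqrt{m+\log(1/\beta)}\;\theta .$$
Thus $\tau/\beta\le\eta$ when $C$ is large enough.

Independently for each record, couple its $j$th factor maximally with a draw from the second law, and keep its other factors. Call the resulting dataset $S'$. Each record changes with probability at most $\tau$.

The pair $(t_j,t_j')$ is a uniformly random pair of unit vectors at angle $\phi$, so it is exchangeable. Therefore
$$(W,j,t,t',S)\quad\text{and}\quad(W,j,t',t,S')\quad\text{have the same law.}\tag{5}$$

By accuracy and Lemma 1, $N_\emptyset\ge d^{-1/25}/2$ except with probability $\beta+o(1)$. In that case (1) gives, for large $d$,
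$$\theta^kN_\emptyset\ge\tfrac12d^{-6/25}>7d^{-1/4}\log d .$$
By Lemma 2(a), the hypothesis of Lemma 3 therefore holds except with probability $\beta+p+o(1)$. When it holds, the random index $j$ is exceptional with probability at most $k/m\le\beta$. Lemma 4, applied conditionally on $(W,t,h,j)$, now shows that for $h=\mathcal A(S)$,
$$\Pr\big[\mathrm{dist}(t_j',\mathcal C_j(h))>\mathrm{dist}(t_j,\mathcal C_j(h))\big]\ge1-3\beta-p-o(1).\tag{6}$$

Define the attacker's event by
$$E=\{h:\mathrm{dist}(t_j',\mathcal C_j(h))<\mathrm{dist}(t_j,\mathcal C_j(h))\}.$$
The map $h\mapsto\mathcal C_j(h)$ is the same for $t$ and $t'$. Hence (5) and (6) give
$$\Pr[\mathcal A(S)\in E]\le3\beta+p+o(1),\qquad\Pr[\mathcal A(S')\in E]\ge1-3\beta-p-o(1).$$
The event $E$ is determined by $(W,j,t,t')$. Conditioning on these variables and on both datasets, we conclude that
$$\mathbb E\,\mathrm{TV}(\mathcal A(S),\mathcal A(S'))\ge1-6\beta-2p-o(1).$$

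By Markov's inequality, more than $\eta n$ records change with probability at most $\beta$. By Lemma 1 and (5), each dataset is $(a/3)$-clustered around its own center except with probability $o(1)$. Outside these events the datasets share a record, because $\eta<1$. Their centers are then within $2a/3$ of each other, so both are $a$-clustered around $v$.

Total variation distance is at most 1. Some realization outside the exceptional events therefore satisfies
$$\mathrm{TV}(\mathcal A(S),\mathcal A(S'))\ge1-7\beta-2p-o(1).\tag{7}$$
Lemma 2(b) makes this at least $1-8\beta-2n\delta$ for large $d$. ∎

Privacy was used only in the last step. Inequality (7) holds for every accurate algorithm, so one that resists the attack must trace a training record with constant probability. This is the sense in which robustness forces memorization.

## Appendix B: Proofs of Proposition 1 and the corollaries

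Throughout, the normalization of the zero vector is a fixed unit vector.

**Proof of Proposition 1.** The first algorithm normalizes a uniformly chosen record. Its correlation is at least $\sqrt{1-a^2}$, and it chooses a replaced record with probability at most $c/n$.

The second projects the records onto the ball of radius 2, averages them, adds $\mathcal N(0,I/(400d))$, and normalizes. The sensitivity is $4/n$, which gives the stated sample size. Fact (F3) bounds the advantage. By (F2), the noise has norm at most $1/10$ with probability at least $1-e^{-d/2}$, which gives the correlation.

The third rounds the output of the first to a $1/10$-net of the sphere with at most $21^d$ points. With probability $\beta$ it outputs a uniform net point instead. Each net point has probability at least $\beta/21^d$, and one replacement changes that probability by at most $1/n$. The likelihood ratio is therefore at most $1+21^d/(\beta n)\le e^\epsilon$. Rounding loses at most $1/10$ in correlation, and post-processing does not increase the advantage. ∎

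**Proof of Corollary 1.** Take $\kappa=\lfloor\log d/(120\log\log d)\rfloor$. Then $\eta\le C/\sqrt{\log d}<\min(\eta_0,1)$ for large $d$. If $n\le d^\kappa$, Theorem 1 gives advantage at least $1-0.08-0.02=0.9$, a contradiction. ∎

**Proof of Corollary 2.** It suffices to post-process each output into an $(a,2\beta)$-accurate vector.

In item 1, some record has $|z-Pz|\le0.71$. Hence $|v-Pv|\le0.81$ and $|Pv|\ge1/2$. Draw $h$ uniformly from the unit sphere of the range of $P$, or take $h=0$ if $P=0$. A coordinate of a uniform unit vector in $q$ dimensions has absolute value below $s$ with probability at most $s\sqrt q$. Thus
$$\Pr\big[|\langle h,v\rangle|<d^{-1/25}\big]\le2d^{1/30-1/25}\le\beta$$
for large $d$, which we ensure by enlarging $C$.

In item 2, take the accepted point of smallest norm, breaking ties lexicographically. In item 3, take the output itself. Either point is within $0.6$ of $v$, so its normalization has correlation at least $0.8$. ∎

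## Appendix C: Proof of Theorem 2

**Item 1.** Choose $b=1/\alpha$ records at random without replacement. Predict 1 exactly when $s$ is at least the smallest numerical feature among the chosen positive records, and predict 0 if there are none. A fresh example is misclassified only if it is positive and its numerical feature is strictly below that of every chosen positive record. By exchangeability, this has probability at most $1/(b+1)$. The advantage is at most $bc/n$.

**Item 2.** Run the exponential mechanism [4] over the $2^K$ functions of the category, with the number of training mistakes as the cost and with $\epsilon=C_0K/n$. Its expected training error is $O(K/(\epsilon n))=O(1/C_0)$. By Hoeffding's inequality and a union bound, its expected test error is larger by at most $O(\sqrt{K/n})$. The sum is at most $\alpha$ when $C_0$ is large.

**Item 3.** We use the following result.

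*Theorem (Alon et al. [6, Theorem 1]).* There is a constant $c_1>0$ such that, for every sample size $n'\ge2$, no $(0.1,\,c_1/(n'^2\log n'))$-differentially private algorithm learns thresholds on $\mathbb N$ to error $1/16$, with probability $15/16$, under every realizable distribution. This includes algorithms that output arbitrary classifiers.

Suppose that $\mathcal A$ admits no attack of the stated kind. We build such a threshold learner.

Let $P$ be a distribution of pairs $(s,y)$ labeled by a threshold. For a set $U$ of $K/2$ categories, form $P_U$ by attaching a uniform category from $U$ when $y=1$, and from its complement when $y=0$. Then $P_U$ is doubly separable.

Let $f_U(i,s)$ be the probability that $\mathcal A$, trained on a sample from $P_U^n$, predicts 1 at $(i,s)$. Let $q_1(s)$ be its average over uniform $U$ and uniform $i\in U$. Define $q_0(s)$ in the same way with $i\notin U$. Validity gives
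$$\mathbb E_{(s,y)\sim P}\big[y(1-q_1(s))+(1-y)q_0(s)\big]\le\alpha .\tag{8}$$

Take $i\notin U$ and $i'\in U$. Swapping them turns a sample from $P_U$ into a sample from $P_{U'}$, where $U'=(U\setminus\{i'\})\cup\{i\}$. It alters each record with probability $2/K$. If $(s,0)$ is in the support of $P$, our assumption gives $f_{U'}(i,s)\le f_U(i,s)+0.9$. When $(U,i,i')$ is uniform, $(U',i)$ is uniform among pairs with $i\in U'$. Averaging gives
$$q_1(s)\le q_0(s)+0.9\qquad\text{for every such }s.\tag{9}$$

The threshold learner splits $n'=8000n$ examples into 8000 blocks. For each block it independently draws $U$, attaches categories, runs $\mathcal A$ to obtain a classifier $g$, and draws $i\in U$ uniformly. That block votes $g(i,s)$ on input $s$. The learner predicts 1 when at least 95% of the votes are 1.

Each example affects one record of one block, so this learner has the same privacy parameters as $\mathcal A$. They satisfy the hypothesis of the cited theorem when $c_0$ is small.

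For fixed $s$, the votes are independent with mean $q_1(s)$. By (8), (9) and Markov's inequality, outside a set of $P$-measure at most $40\alpha$, positive examples have $q_1(s)\ge0.975$ and negative examples have $q_1(s)\le0.925$. Hoeffding's inequality bounds the expected error by
$$40\alpha+e^{-2\cdot8000\cdot(0.025)^2}=40\alpha+e^{-10}<1/256 .$$
By Markov's inequality, the error exceeds $1/16$ with probability less than $1/16$. This contradicts the cited theorem. ∎
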